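\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite,algorithm,algcompatible}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\poly}{poly}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bv}{\bm{\vartheta}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Dynamic and Distributed Online Convex Optimization\\ with $\log\log T$ Bits per Round}
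\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax dynamic regret of distributed online convex optimization (OCO) with convex Lipschitz losses when each link carries $b$ bits per round. For a fixed network and decision set, a horizon $T$, and a budget $V$ with $1\lesssim V\lesssim T$ on the path length $V_T$ of the optima, it is
\[
\Theta\Big(V\Big(1+\frac{\log\log(T/V)}{b}\Big)\Big).
\]
Thus, a horizon-free $O(1+V_T)$ bound is achievable if and only if $b=\Omega(\log\log T)$, and one-bit links lose only a factor $\log\log T$. No smoothness or strong convexity is assumed. With messages about as long as one finite-precision vector, we also obtain the optimal dependence of the local regret on the network's diameter and, up to a polylogarithmic factor, on the dimension. We apply the results to demand response.
\end{abstract}

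\section{Introduction}

\IEEEPARstart{R}{eal-time} demand response (DR) asks a group of buildings to follow a fast regulation signal using local information and short messages. Lesage-Landry and Callaway~\cite{LC} model this task as distributed OCO. Their main theorem bounds the dynamic regret of distributed dual averaging for convex Lipschitz losses. The bound is reported as $O(1+V_T)$, where $V_T$ is the path length of the optima. One of its constants, however, is proportional to the horizon $T$, and the regret of that algorithm can be linear in $T$ when $V_T=0$ (Section~\ref{sec:prelim}).

In this work, we prove an $O(1+V_T)$ bound with constants that do not depend on $T$, and we find the message length that such a bound requires. As in the protocol of~\cite{LC}, each agent observes its own loss function after playing and then sends one message to each neighbour. Our algorithm is randomized and uses more of the local loss than one subgradient. We show that some such additional use is necessary.

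\paragraph*{Related work}
For convex Lipschitz losses, distributed mirror descent has regret $O(\sqrt{T(1+V_T)})$ when tuned with $V_T$~\cite{SJ}. The horizon-free distributed bounds known to us assume strong convexity and smoothness, as does the centralized bound of~\cite{Mokhtari}. Reference~\cite{ZRTZ} also pays for the variation of the gradients. Reference~\cite{EL} obtains $O(1+V_T)$ with logarithmically many exchanges of real vectors per round. Dynamic regret with quantized messages is studied in~\cite{ZhangQ,Rate}, and nearly optimal static regret with compressed messages is obtained in~\cite{YangC}.

A single agent that sees the whole loss can replay the previous optimum and incur regret $O(1+V_T)$~\cite{Yang16}. In a network with limited links, no agent knows that optimum. In one dimension, sign feedback suffices to track a target with total error $O((1+V_T)\log T)$~\cite{PL}. For a fixed target in $\RR^m$, the optimal regret of the centralized cutting-plane game is $\Theta(\sqrt m)$~\cite{Gupta}; see also~\cite{Sakaue}.

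Our potential, the averaged conjugate of a work function, is taken from Sellke's analysis of convex body chasing~\cite{Sellke}; see also~\cite{AGGT}. Chasing has competitive ratio $\Omega(m)$~\cite{Christianson}. We can obtain a smaller factor because regret does not charge for movement. We also use blocking to spread communication over time (see~\cite{YangC}), cutting planes with rounded subgradients~\cite{TL,VWW}, accuracy certificates~\cite{NOR}, acceleration on Moreau envelopes~\cite{Nesterov,AT,AS}, fingerprinting~\cite{KR}, point location from a sample~\cite{Meiser}, and barycentric spanners~\cite{AK}.

Our contributions are as follows. Factors depending on the dimension $m$ and the network are omitted in the first two items.
\begin{itemize}
\item We obtain regret $O((1+V_T)(1+b^{-1}\log\log T))$ with $b$-bit messages, for every $b\ge1$ and without knowledge of $V_T$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:minimax}). To our knowledge, this gives the first horizon-free bound for general convex Lipschitz losses over links of finite capacity.
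\item We prove a matching lower bound for every $b$ (Theorem~\ref{thm:lower}(a)). Its proof also rules out an $O(1+V_T)$ bound for any method that sees only a bounded number of subgradients per round.
\item With $O(m\log(mn)\log T)$-bit messages on $n$ agents, we obtain regret $O(\Delta\sqrt m\log^{5/2}(2m)(1+V_T))$, where $\Delta$ is the network's diameter (Theorem~\ref{thm:dim}). For the local regret, the factor $\Delta\sqrt m$ is necessary even with unlimited messages (Theorem~\ref{thm:lower}(b)).
\end{itemize}

\section{Preliminaries}\label{sec:prelim}
This section fixes the model and revisits the bound of~\cite{LC}.

\paragraph*{Notation}
The norm is Euclidean, $\BB$ is the unit ball of $\RR^m$, $a^+=\max\{a,0\}$, and $\log$ has base two. The symbol $\poly(\cdot)$ denotes a polynomial whose degree and coefficients are absolute constants. A quantity is \emph{common} if all agents know it. All ties are broken by fixed common rules.

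There are $n\ge2$ agents. In round $t=1,\dots,T$, agent $i$ plays $\xx_{i,t}\in\XX\subset\RR^m$. The environment then picks local losses $f_{i,t}$ and an optimum $\xx_t^\star\in\argmin_\XX f_t$, where $f_t=\frac1n\sum_if_{i,t}$. Agent $i$ observes the function $f_{i,t}$. Finally, all agents simultaneously send a string of $b$ bits to each neighbour. The environment may react to everything that has happened, but does not know future coin tosses. Local computation is unrestricted.

The path length is $V_T=\sum_{t<T}\|\xx_{t+1}^\star-\xx_t^\star\|$. The network regret and the local regret of agent $j$ are
\[
\Reg_T=\sum_{t=1}^T\Big(\frac1n\sum_{i=1}^nf_{i,t}(\xx_{i,t})-f_t(\xx_t^\star)\Big),
\qquad
\Reg_T(j)=\sum_{t=1}^T\big(f_t(\xx_{j,t})-f_t(\xx_t^\star)\big).
\]

\paragraph*{Background}
We work under three assumptions.
\begin{assumption}\label{a:graph}
The communication graph is fixed, undirected, and connected, with diameter $\Delta$.
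\end{assumption}
\begin{assumption}
The set $\XX$ is convex and compact with diameter $D>0$. Each $f_{i,t}$ is convex and $L$-Lipschitz on $\XX$.
\end{assumption}
\begin{assumption}\label{a:known}
The agents know the graph, $\XX$, $L$, and $T$.
\end{assumption}
Reference~\cite{LC} allows any norm. By John's theorem, every norm is within a factor $\sqrt m$ of a Euclidean one. Our upper bounds therefore hold in any norm after multiplication by $\sqrt m$.

Theorem~1 of~\cite{LC} uses the step size $\beta/T$ and has the form $\Reg_T\le C_0+\beta LY+LV_T$. Here $Y$ bounds the norm of all dual vectors whose regularized projection is a round optimum. For the regularizer $\frac12\|\cdot\|^2$, one such vector is $-T\xx_t^\star/\beta$. Hence
\[
\beta LY\ge LT\max_t\|\xx_t^\star\|.
\]
The regret itself can grow at this rate. Take $\XX=[-1,1]$ and $f_{i,t}(x)=|x-\frac12|$, so that $V_T=0$. The dual variables have magnitude at most $t$, so $|x_{i,t}|\le\beta t/T$. Every round $t\le T/(4\beta)$ then costs at least $1/4$.

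For the upper bounds, we normalize so that $\mathbf 0\in\XX$, $D=1$, and $L=\frac12$. We extend each local loss to $\RR^m$ by
\[
\yy\mapsto\min_{\zz\in\XX}\big\{f_{i,t}(\zz)+\tfrac12\|\yy-\zz\|\big\}+\tfrac12\operatorname{dist}(\yy,\XX).
\]
The extension is convex and $1$-Lipschitz, and it does not increase when $\yy$ is projected onto $\XX$. Thus, $\xx_t^\star$ minimizes $f_t$ over $\RR^m$.

All communication consists of \emph{exchanges}. In an exchange, the agents add lists of integers along a breadth-first tree rooted at agent~$1$, and the sum is sent back down. A broadcast is a special case. If all partial sums fit in $w$ bits, an exchange takes at most $2\Delta\lceil w/b\rceil$ rounds. By rounding, an average of vectors in $\BB$ can be made common, up to an error $\zeta\le1$, with $w=O(m\log(mn/\zeta))$.

\section{The sampled-cut algorithm}

The agents maintain a common continuous function $W:\XX\to\RR$, called the work function. For $\bt\in\RR^m$, let
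\[
W^*(\bt)=\max_{\uu\in\XX}\{\ip{\bt}{\uu}-W(\uu)\},
\]
and let $\uu_W(\bt)$ be the lexicographically first maximizer. For $\bt$ uniform on $\BB$, let $\mu_W$ be the law of $\uu_W(\bt)$. We define the potential of $W$ and the gain of a function $\varphi$ by
\[
\Psi(W)=-\EE_{\bt}W^*(\bt),\qquad G_W(\varphi)=\Psi(W+\varphi)-\Psi(W).
\]
We do not require $W$ to be convex. If $h$ is affine, then $\uu_W(\bt-\nabla h)$ attains the maximum in $(W+h)^*(\bt)$. Therefore,
\begin{equation}\label{eq:shift}
(W+h)^*(\bt)\le W^*(\bt)-h\big(\uu_W(\bt-\nabla h)\big).
\end{equation}

The links are shared by finitely many \emph{lanes}. Lane $q$ has a share $\pi_q$ and a weight $\omega_q$, with $\sum_q\pi_q\le1$ and $\sum_q\omega_q\le1$. By Kraft's inequality, we can give the lanes disjoint residue classes of rounds, with moduli $2^{\lceil\log(1/\pi_q)\rceil}$. Sharing thus slows lane $q$ by a factor of at most $2/\pi_q$.

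Lane $q$ divides time into consecutive windows of $\tau_q$ rounds. In every window but the first, it runs one \emph{job} on a random round $s$ of the preceding window. A job is a protocol with inputs $W_s$ and $(f_{i,s})_i$. Its output is a common $\omega_q$-Lipschitz \emph{penalty} $\varphi:\XX\to[0,1]$. Algorithm~\ref{alg} gives the resulting scheme. The center rule and the jobs are specified in Section~\ref{sub:regret}.

\begin{algorithm}[h]
\caption{Sampled-cut algorithm}\label{alg}
\begin{algorithmic}[1]
\STATE Set $W_1=0$.
\FOR{$t=1,2,\dots,T$}
\STATE Every agent $i$ plays the center $\xx_t$ of $W_t$ and stores $f_{i,t}$.
\STATE In each lane whose window starts at $t>1$, agent $1$ draws $s$ uniformly from the preceding window. The new job begins by broadcasting the position of $s$ in that window.
\STATE The lane that owns round $t$ uses the links.
\STATE Let $\varphi_t$ be the sum of the penalties of the jobs whose windows end at $t$, and set
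\[
W_{t+1}(\uu)=\min_{\vv\in\XX}\{W_t(\vv)+\varphi_t(\vv)+\|\uu-\vv\|\}.
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

All agents play the same point, so $\Reg_T=\Reg_T(j)$ for every $j$. The analysis splits the regret of a round according to the slope of the loss. A part with slope $2^{-k}$ takes longer to detect when $k$ is large, but it also accumulates more slowly. Each part is charged to an increase of $\Psi$, and the total increase is $O(1+V_T)$.

\subsection{Technical lemmas}
The regret analysis rests on five lemmas, which are proved in the Appendix. The first four concern a single round, so we drop the time index.

Fix $\xx\in\XX$ and an integer $J\ge1$. Let $\mathcal R=\{2^{-J},2^{-J+1},\dots,1\}$ and
\[
\delta(r)=f(\xx)-\min_{\|\yy-\xx\|\le r}f(\yy),\qquad
\sigma(r)=\frac{\delta(2r)-\delta(r)}{r}.
\]
The function $\delta$ is concave, nondecreasing, and $1$-Lipschitz, with $\delta(0)=0$. For $k=1,\dots,J$, let $r_k$ be the largest $r\in\mathcal R$ with $\sigma(r)\ge2^{-k}$, or $0$ if there is none.

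\begin{lemma}\label{lem:slope}
We have $f(\xx)-f(\xx^\star)\le3\cdot2^{-J}+2\sum_{k=1}^J2^{-k}r_k$.
\end{lemma}

\begin{definition}
A \emph{cut of depth $R>0$} at $\xx$ is a function $h=\frac1n\sum_ih_i$, where $h_i$ is affine and known to agent $i$, such that $\|\nabla h\|\le1$, $h(\xx^\star)\le0$, and $h(\xx)\ge R$.
\end{definition}

\begin{lemma}\label{lem:cut}
Let $\xx$ be common and $1\le k\le J$. The agents can deterministically compute a common number $R\ge r_k/2$, with $2R\in\mathcal R\cup\{0\}$, and, if $R>0$, a cut $h$ of depth $R$ at $\xx$. This can be done in either of two ways:
\begin{enumerate}
\item[(a)] with $\poly(m,n,k)$ exchanges of $\poly(m,n,k)+\log J$ bits each;
\item[(b)] with $O(\min\{2^k,mk\})$ exchanges of $O(Jm(k+\log(mn)))$ bits each. In this case, if $R>0$, they also obtain a common affine $\tilde h$ with $\|\nabla\tilde h\|\le1$ and $h-R/2\le\tilde h\le h$ on $\XX$.
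\end{enumerate}
\end{lemma}

In case (a), sending the coefficients of $h$ to accuracy $R$ could take order $J$ bits, which is too many. The next lemma extracts a useful penalty with order $\log J$ bits. It uses a \emph{centerpoint} of $\mu_W$, that is, a point such that every closed halfspace containing it has mass at least $1/(m+1)$. Every Borel probability measure on $\RR^m$ has one~\cite{Rado}. A centerpoint of $\mu_W$ lies in $\XX$ by separation. Let $p_l=1/(4ml^2)$.

\begin{lemma}\label{lem:encode}
Let $W$ and a centerpoint $\xx$ of $\mu_W$ be common. Let $h$ be a cut at $\xx$ of common depth $R\ge2^{-J-1}$. For every integer $l\ge1$, $0<\omega\le p_l/(8m^2)$, and $0<\varepsilon\le\frac12$, there is a randomized protocol with two exchanges of $\poly(m,n,l)\log(J/\varepsilon)$ bits that outputs a common $\omega$-Lipschitz penalty $\varphi$ with
\[
\EE\,\varphi(\xx^\star)\le\varepsilon\,2^lR.
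\]
Moreover, there is an index $l\le J+2$, depending only on $(W,\xx,h,R)$, for which
\[
\EE\,G_W(\varphi)\ge p_l\,\omega\,2^lR/32.
\]
\end{lemma}

For long messages, we use a different center.

\begin{lemma}\label{lem:helly}
Let $\omega_0=1/(8\sqrt{2m\ln(6m+6)})$. For every $W$, there is $\xx\in\XX$ such that $G_W(h^+)\ge h(\xx)/2$ for all affine $h$ with $\|\nabla h\|\le\omega_0$.
\end{lemma}

The last lemma accounts for sampling and delays.

\begin{lemma}\label{lem:account}
Suppose every job finishes within its window. Let $\varphi_{s,q}$ be the penalty that the job of lane $q$ would output on round $s$, using independent coins. There is a finite $\Gamma\ge0$ such that
\begin{align}
\sum_{s=1}^T\EE\,G_{W_s}(\varphi_{s,q})&\le2\tau_q\Gamma\quad\text{for every lane }q,\label{eq:gain}\\
\Gamma&\le1+3\,\EE V_T+\sum_q\frac1{\tau_q}\sum_{s=1}^T\EE\,\varphi_{s,q}(\xx_s^\star).\label{eq:budget}
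\end{align}
\end{lemma}

\subsection{Regret analysis}\label{sub:regret}
We first treat every message length. We then improve the constant for long messages and prove the lower bounds. The theorems are stated in the original units.

\begin{theorem}[Network and local dynamic regret bound]\label{thm:main}
Under Assumptions~\ref{a:graph}--\ref{a:known}, for all integers $b,J\ge1$, there is an instance of Algorithm~\ref{alg} with $b$-bit messages such that, in every environment and for every agent $j$,
\[
\EE\,\Reg_T=\EE\,\Reg_T(j)\le\poly(m,n)\,L\,(D+\EE V_T)\Big(1+\frac{\log J}{b}\Big)+6LDT\,2^{-J}.
\]
\end{theorem}

\begin{IEEEproof}
The center of $W$ is a centerpoint of $\mu_W$. The lanes are the pairs $(k,l)$ with $1\le k\le J$ and $1\le l\le J+2$. Write $z=mnkl\ge2$ and $\chi=\lceil1+b^{-1}\log J\rceil$. Set
\[
\pi_{k,l}=\omega_{k,l}=\frac1{32m^3k^2l^2},\qquad
\varepsilon_{k,l}=2^{-Az},\qquad
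\tau_{k,l}=Az^c\chi,
\]
where the absolute positive integers $c$ and $A$ are chosen below, in this order. The weights sum to less than one and satisfy $\omega_{k,l}\le p_l/(8m^2)$.

On round $s$, the job of lane $(k,l)$ runs Lemma~\ref{lem:cut}(a) at $\xx_s$. The resulting depth $R_{s,k}$ and the cut do not depend on $l$. The job outputs zero if $R_{s,k}=0$. Otherwise, it runs Lemma~\ref{lem:encode} with parameters $(l,\omega_{k,l},\varepsilon_{k,l})$.

The job makes $\poly(z)$ exchanges of $\poly(z)(A+\log J)$ bits. Broadcasting $s$ takes another $\lceil\log\tau_{k,l}\rceil\le A+cz+\chi$ bits. Including the slowdown from sharing, the job needs at most $cA\chi\poly(z)$ rounds. Since $z\ge2$, this is at most $\tau_{k,l}$ for a large enough $c$ that does not depend on $A$.

Let $S_k=\sum_{s\le T}\EE R_{s,k}$. Gains of penalties are nonnegative, so the second part of Lemma~\ref{lem:encode} gives
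\[
\EE R_{s,k}\le\sum_l\frac{32}{p_l\,\omega_{k,l}\,2^l}\;\EE\,G_{W_s}(\varphi_{s,(k,l)}).
\]
We sum over $s$ and use~\eqref{eq:gain}. The factor $2^{-l}$ absorbs all powers of $l$, and we obtain
\begin{equation}\label{eq:Sk}
S_k\le64\,\Gamma\sum_l\frac{\tau_{k,l}}{p_l\,\omega_{k,l}\,2^l}\le A\chi\,(mnk)^{c'}\,\Gamma
\end{equation}
for an absolute constant $c'$ that does not depend on $A$.

By the first part of Lemma~\ref{lem:encode}, \eqref{eq:Sk}, and $\tau_{k,l}\ge A\chi$, the last term of~\eqref{eq:budget} is at most
\[
\sum_{k,l}\frac{2^{l-Az}}{\tau_{k,l}}S_k
\le\Gamma\sum_{k,l}2^{l-Az}(mnk)^{c'}
\le\Gamma\sum_{k,l}2^{-(A-1-c')z}.
\]
Since $z\ge kl$, a large enough absolute $A$ makes this at most $\Gamma/2$. Then~\eqref{eq:budget} yields $\Gamma\le2+6\,\EE V_T$. Finally, Lemma~\ref{lem:slope} and $r_k\le2R_{s,k}$ give
\begin{equation}\label{eq:reg}
\EE\,\Reg_T\le3T2^{-J}+4\sum_{k=1}^J2^{-k}S_k.
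\end{equation}
We insert~\eqref{eq:Sk} and note that $\sum_k2^{-k}k^{c'}<\infty$. Undoing the normalization replaces $V_T$ by $V_T/D$ and multiplies the regret by $2LD$.
\end{IEEEproof}

\begin{theorem}[Dependence on the dimension and the network]\label{thm:dim}
Under Assumptions~\ref{a:graph}--\ref{a:known}, let $J=\lceil\log(2T)\rceil$ and $b\ge mJ\log(mn)$. There is an instance of Algorithm~\ref{alg} such that, in every environment and for every agent $j$,
\[
\EE\,\Reg_T=\EE\,\Reg_T(j)\le C\,\Delta\sqrt m\,\log^{5/2}(2m)\,L\,(D+\EE V_T),
\]
where $C$ is an absolute constant.
\end{theorem}

\begin{IEEEproof}
We use the center of Lemma~\ref{lem:helly} and the lanes $k=1,\dots,J$. Let $\Lambda=\log(2m)$ and $\lambda_k=1+k/\Lambda$. Set $\pi_k=1/(\Lambda\lambda_k^2)$ and $\omega_k=\min\{\omega_0,\pi_k\}$. Comparison with an integral gives $\sum_k\pi_k\le1$. Since $\Lambda\le m$, we have $1/\omega_k=O(\sqrt{m\Lambda}\,\lambda_k^2)$.

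The job of lane $k$ runs Lemma~\ref{lem:cut}(b) and outputs $\omega_k\tilde h^+$, or zero if $R_{s,k}=0$. Because $\log(mn)\ge\Lambda$, each exchange uses the links for $O(\Delta\lambda_k)$ rounds. We may therefore take
\[
\tau_k=O\big(\Delta\Lambda\lambda_k^3\min\{2^k,mk\}\big).
\]
Broadcasting $s$ is one more exchange, of $O(k+\log(mn))$ bits.

The penalty vanishes at $\xx_s^\star$, so $\Gamma\le1+3\,\EE V_T$. By Lemma~\ref{lem:helly}, its gain is at least $\omega_kR_{s,k}/4$. Hence~\eqref{eq:gain} gives $S_k\le8\tau_k\Gamma/\omega_k$, and~\eqref{eq:reg} becomes
\[
\EE\,\Reg_T\le\tfrac32+O\big(\Delta\sqrt m\,\Lambda^{3/2}\,\Gamma\big)\sum_{k\ge1}\lambda_k^5\min\{1,mk2^{-k}\}.
\]
The terms with $k\le2\Lambda$ sum to $O(\Lambda)$. The others sum to $O(1)$, since $m2^{-k}\le2^{-k/2}$ for them.
\end{IEEEproof}

\begin{theorem}[Lower bounds]\label{thm:lower}
Fix any connected graph on $n\ge2$ agents and any algorithm, possibly with shared randomness.
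\begin{enumerate}
\item[(a)] Let the messages have $b$ bits, let $\XX$ be any decision set, and let $D\le V\le DT/400$. There is an environment with $V_T\le V$ in which $\EE\,\Reg_T$ and $\EE\,\Reg_T(2)$ are both at least
\[
\frac{c_0}{n^2}\,LV\Big(1+\frac{\log\log(DT/V)}{b}\Big),
\]
where $c_0>0$ is an absolute constant.
\item[(b)] Let the messages be unlimited, let $\XX$ be a ball, and let $V\ge0$ and $T\ge m\Delta(1+V/D)$. There are an agent $j$ and an environment with $V_T\le V$ such that $\EE\,\Reg_T(j)\ge\Delta\sqrt m\,L(D+V)/16$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
(a) Scale to $D=1$. Let $x\in[0,1]$ denote the coordinate of $\xx\in\XX$ along a diameter of $\XX$. The optimum lies on this diameter and has coordinate $u_t$. Choose $\xi_t\in\{\pm1\}$ with $\xi_t(x_{1,t}-x_{2,t})\ge0$, and set
\[
f_{1,t}(\xx)=\tfrac L2\big(|x-u_t|+\xi_tx\big),\qquad f_{2,t}(\xx)=-\tfrac L2\xi_tx.
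\]
All other losses are zero. The network regret of round $t$ is $\frac L{2n}(|x_{1,t}-u_t|+|x_{1,t}-x_{2,t}|)$. This is at least $\frac L{2n}|x_{2,t}-u_t|$, which is the local regret of agent~$2$ in that round. Define
\[
K=\Big\lfloor\log_4\frac{3T}{4V}\Big\rfloor\ge4,\qquad
Z=\sum_{j=1}^K4^j,\qquad
H=1+\Big\lfloor\frac{\log(K/4)}{nb}\Big\rfloor\le K.
\]
We use $N=\lfloor VZ/K\rfloor$ epochs of $H$ rounds. They fit in the horizon because $NH\le VZ\le T$.

At the start of each epoch, we draw an independent length that equals $4^{-j}$ with probability $4^j/Z$, for $j=1,\dots,K$. Its mean is $K/Z$. If the earlier jumps total less than $3V/4$, the optimum jumps by this length toward the farther endpoint of $[0,1]$. It starts at $0$ and never moves otherwise. Thus, $V_T\le3V/4+1/4\le V$.

Let $S$ be the sum of the $N$ lengths. Then $V/2\le\EE S\le V$ and $\EE S^2\le(\EE S)^2+\EE S/4\le\frac54V\,\EE S$. The expected total length of the jumps is therefore at least
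\begin{equation}\label{eq:jumps}
\EE\min\{S,3V/4\}\ge\EE S-\frac{\EE S^2}{3V}\ge\frac V4.
\end{equation}

Consider an epoch with a jump, and condition on the past and on all the algorithm's coins. In each round, agent~$2$ receives at most $(n-1)b$ bits and learns $\xi_t$. Its decisions in the epoch thus lie in a set that does not depend on the jump and has at most $\sum_{i=0}^{H-1}2^{nbi}\le K/2$ points.

Surround the $j$th possible new optimum by the open interval of radius $4^{-j}/2$. These $K$ intervals are disjoint, so at least $K/2$ of them miss the set. The expected sum of $|x_{2,t}-u_t|$ over the epoch is then at least $H\cdot\frac K2\cdot\frac1{2Z}$, which is $H/4$ times the mean jump. By~\eqref{eq:jumps}, both regrets are at least $LHV/(32n)$ in expectation. The claim follows from $H\ge\max\{1,\log(K/4)/(nb)\}$.

(b) We add delays to the usual hypercube construction (cf.~\cite{FL}). Let $d=\lceil\Delta/2\rceil$ and take two agents at distance $\Delta$. Every agent is at distance at least $d$ from one of them. Hence one of them, say $j$, has at least $n/2$ agents at distance at least $d$.

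We use $1+\lfloor V/D\rfloor$ epochs, each made of $m$ phases of $d$ rounds. In each epoch, the optimum $\uu$ is drawn independently and uniformly from $\{\pm D/(2\sqrt m)\}^m$, with the origin at the center of the ball. In phase $i$, the distant agents have the loss $L|x^{(i)}-u^{(i)}|$, where superscripts denote coordinates. All other losses are zero, including those after the last epoch. Thus, $V_T\le V$.

No information on $u^{(i)}$ reaches agent $j$ before its last decision of phase $i$. Each round of an epoch therefore costs it at least $LD/(4\sqrt m)$ in expectation. There are at least $\frac{D+V}{2D}\cdot\frac{m\Delta}2$ such rounds.
\end{IEEEproof}

For the local regret in part (a), one can take $\xi_t=0$, so that the environment does not react to the decisions. Note also that each subgradient in part (a) can be described by two bits, once ties are broken consistently. Suppose that the network sees the losses only through $Q$ subgradients per round. The same count then applies with $2Q$ in place of $nb$, even if the messages are unlimited. Hence no such method with bounded $Q$ has regret $O(1+V_T)$. This covers the algorithm of~\cite{LC} with any step size.

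\begin{corollary}[Minimax regret and message length]\label{cor:minimax}
Fix the graph and $\XX$.
\begin{enumerate}
\item[(i)] For $D\le V\le DT/400$, the minimax expected network regret over environments with $V_T\le V$ is
\[
\Theta\big(LV(1+b^{-1}\log\log(DT/V))\big).
\]
The same holds for the local regret of any agent.
\item[(ii)] For $T\ge4$, expected regret $O(L(D+\EE V_T)(1+b^{-1}\log\log T))$ is achievable without knowledge of $V_T$.
\item[(iii)] A bound $O(L(D+\EE V_T))$ in all environments is achievable if and only if $b=\Omega(\log\log T)$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
For (i), use Theorem~\ref{thm:main} with $J=\lceil\log(DT/V)\rceil$ and Theorem~\ref{thm:lower}(a), in which the labels of the agents are arbitrary. For (ii), take $J=\lceil\log T\rceil$. Part (iii) follows from (ii) and from (i) with $V=D$.
\end{IEEEproof}

In a fixed dimension, the rate in (i) is of smaller order than the $\sqrt{TV}$ rate of~\cite{SJ} whenever $V=o(T)$, already for $b=1$.

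\section{Distributed online demand response}
We return to the dispatch problem of~\cite{LC}. Building $i$ chooses a power adjustment $a_i$ in a closed interval $\mathcal A_{i,t}\subseteq[-\bar a,\bar a]$, which we allow to vary with time. The optimal dispatch $\mathbf a_t^\star$ minimizes $\|\mathbf a\|^2$ subject to $\sum_ia_i=s_t$. We assume that this problem is feasible and that the setpoint is split as $s_t=\sum_is_{i,t}$ with $|s_{i,t}|\le\bar a$. The local dual losses are
\[
f_{i,t}(\nu)=\nu s_{i,t}-\min_{a\in\mathcal A_{i,t}}\{a^2+\nu a\}.
\]
They are convex and $2\bar a$-Lipschitz. The inner minimizer is the projection of $-\nu/2$ onto $\mathcal A_{i,t}$. It sweeps the whole interval as $\nu$ ranges over $\XX=[-2\bar a,2\bar a]$, so $\XX$ contains a dual optimum. The buildings run Algorithm~\ref{alg} on these losses and implement the inner minimizers $\mathbf a_t$ at the common price $\nu_t$.

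\begin{corollary}[Dispatch error]
Let $V_T$ be the path length of the optimal prices. For all $b\ge1$ and $T\ge4$, the instance of Corollary~\ref{cor:minimax}(ii) satisfies
\[
\EE\sum_{t=1}^T\|\mathbf a_t-\mathbf a_t^\star\|^2\le\poly(n)\,\bar a\,(\bar a+\EE V_T)\Big(1+\frac{\log\log T}{b}\Big).
\]
\end{corollary}

\begin{IEEEproof}
The Lagrangian $\|\mathbf a\|^2+\nu_t(\sum_ia_i-s_t)$ is $2$-strongly convex. Its minimum over $\prod_i\mathcal A_{i,t}$ is $-nf_t(\nu_t)$, attained at $\mathbf a_t$. By strong duality, its value at $\mathbf a_t^\star$ is $-nf_t(\nu_t^\star)$. Hence $\|\mathbf a_t-\mathbf a_t^\star\|^2\le n(f_t(\nu_t)-f_t(\nu_t^\star))$. Now apply Theorem~\ref{thm:main} with $m=1$.
\end{IEEEproof}

\section{Conclusion}
For a fixed network and decision set, we have found the minimax dynamic regret of distributed OCO at every message length. The $O(1+V_T)$ guarantee sought in~\cite{LC} is attainable for general convex Lipschitz losses, and $\Theta(\log\log T)$ bits per round are necessary and sufficient for it.

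Our upper bounds hold in expectation, and we make no claim of computational efficiency. The polynomial in Theorem~\ref{thm:main} is not optimized. Theorems~\ref{thm:dim} and~\ref{thm:lower}(b) differ by a factor $\log^{5/2}(2m)$, and the latter concerns only the local regret.

\appendix

\subsection{Proof of Lemma~\ref{lem:slope}}
Since $\delta(2)=f(\xx)-f(\xx^\star)$, telescoping gives
\[
f(\xx)-f(\xx^\star)=\delta(2^{-J})+\sum_{r\in\mathcal R}r\,\sigma(r).
\]
Every $\sigma\in[0,1]$ satisfies $\sigma\le2^{-J}+\sum_{k=1}^J2^{-k}\mathbf 1\{\sigma\ge2^{-k}\}$. We have $\delta(2^{-J})\le2^{-J}$. The radii in $\mathcal R$ sum to at most $2$, and those with $\sigma(r)\ge2^{-k}$ sum to at most $2r_k$. The bound follows.\hfill\IEEEQED

\subsection{Proof of Lemma~\ref{lem:cut}}
Let $\gamma=2^{-k}$ and $\epsilon=\gamma/64$. For $r>0$, define
\[
F_i^r(\dd)=\frac{f_i(\xx+r\dd)-f_i(\xx)}{r},\qquad F^r=\frac1n\sum_iF_i^r.
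\]
These functions are convex and $1$-Lipschitz in $\dd$, vanish at $\mathbf 0$, and are nondecreasing in $r$.

\emph{Step 1: from certificates to cuts.}
A \emph{certificate at radius $r$} consists of a common $\bar\dd\in\BB$ and affine functions $\ell_i\le F_i^r$, with $\ell_i$ known to agent $i$. We require $\|\nabla\ell_i\|\le1$, $|\ell_i(\mathbf 0)|\le3$, and, for $\ell=\frac1n\sum_i\ell_i$,
\begin{equation}\label{eq:cert}
F^r(\bar\dd)\le\min_\BB\ell+\epsilon=\ell(\mathbf 0)-\|\nabla\ell\|+\epsilon.
\end{equation}
Given a certificate, one exchange yields a common $\kappa\in[\|\nabla\ell\|,\|\nabla\ell\|+\epsilon]$. We say that $r$ \emph{succeeds} if $\kappa\ge4\epsilon$. In that case, define
\[
h_i(\xx+r\dd)=\frac r\kappa\big(\ell_i(\dd)-F_i^r(\bar\dd)\big).
\]
The average $h$ has $\|\nabla h\|\le1$ and $h(\xx^\star)\le(f(\xx^\star)-f(\xx+r\bar\dd))/\kappa\le0$. By~\eqref{eq:cert}, $h(\xx)\ge r(\kappa-2\epsilon)/\kappa\ge r/2$. Thus, $h$ is a cut of depth $r/2$. Moreover, any certificate satisfies
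\[
\ell(\mathbf 0)-2\|\nabla\ell\|\le\min_{2\BB}F^r=\min_\BB F^r-\sigma(r)\le\ell(\mathbf 0)-\|\nabla\ell\|+\epsilon-\sigma(r).
\]
Hence $\|\nabla\ell\|\ge\sigma(r)-\epsilon$, and every radius with $\sigma(r)\ge5\epsilon$ succeeds.

Both protocols test some radii in $\mathcal R$. They return the cut of the largest successful radius $r$ together with $R=r/2$, or $R=0$ if none succeeds.

\emph{Step 2: a certificate in $O(mk)$ exchanges.}
Start from $K_1=\BB$. Let $\dd_j$ be the centroid of $K_j$, and let $K_{j+1}=\{\dd\in K_j:\ip{\tilde\bg_j}{\dd-\dd_j}\le0\}$, where the $\tilde\bg_j$ are any vectors of norm at most $2$. For $0<\eta\le1$, after $N=O(m\log(2/\eta))$ steps,
\begin{equation}\label{eq:cog}
\max_{j\le N}\ip{\tilde\bg_j}{\dd-\dd_j}\ge-\eta\quad\text{for all }\dd\in\BB.
\end{equation}
Indeed, if this fails at $\dd$, then all $\tilde\bg_j$ are nonzero and $K_{N+1}\supseteq\dd+\frac\eta4(\BB-\dd)$. By Gr\"unbaum's theorem~\cite{Grunbaum}, each side of a hyperplane through the centroid of a convex body holds at most $1-1/e$ of its volume. This forces $(\eta/4)^m\le(1-1/e)^N$, which is false for a suitable $N$ of the stated order.

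Take $\eta=\epsilon/2$. Let $\tilde\bg_j$ be a common $(\epsilon/4)$-approximation of the average of subgradients $\bg_{i,j}\in\partial F_i^r(\dd_j)$. By~\eqref{eq:cog} and the minimax theorem, there are common convex weights $\alpha_j$ with $\sum_j\alpha_j\ip{\tilde\bg_j}{\dd-\dd_j}\ge-\epsilon/2$ on $\BB$. By Jensen's inequality, a certificate is given by
\[
\bar\dd=\sum_j\alpha_j\dd_j,\qquad
\ell_i(\dd)=\sum_j\alpha_j\big(F_i^r(\dd_j)+\ip{\bg_{i,j}}{\dd-\dd_j}\big).
\]

\emph{Step 3: a certificate in $O(2^k)$ exchanges.}
Let $E_i(\dd)=\min_\zz\{F_i^r(\zz)+\|\zz-\dd\|^2/\epsilon\}$ and $E=\frac1n\sum_iE_i$. The Moreau envelope $E_i$ is convex and $1$-Lipschitz, has a $(2/\epsilon)$-Lipschitz gradient, and satisfies $F_i^r-\epsilon/4\le E_i\le F_i^r$.

Let $c_j=j(j+1)/2$, $N=4/\epsilon$, and $\yy_0=\zz_0=\mathbf 0$. For $j=1,\dots,N$, set
\[
\dd_j=\frac{c_{j-1}\yy_{j-1}+j\zz_{j-1}}{c_j},\qquad
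\zz_j=\operatorname{proj}_\BB\Big(\zz_{j-1}-\frac{\epsilon j}4\tilde\bg_j\Big),\qquad
\yy_j=\frac{c_{j-1}\yy_{j-1}+j\zz_j}{c_j},
\]
where $\tilde\bg_j$ is a common $(\epsilon/4)$-approximation of $\nabla E(\dd_j)$. Let $\mathsf t_j$ be the affine tangent of $E$ at $\dd_j$. Smoothness, convexity, and $j^2\le2c_j$ give
\[
c_jE(\yy_j)\le c_{j-1}E(\yy_{j-1})+j\,\mathsf t_j(\zz_j)+\tfrac2\epsilon\|\zz_j-\zz_{j-1}\|^2.
\]
For every $\dd\in\BB$, the optimality condition of the projection gives
\[
j\,\mathsf t_j(\zz_j)\le j\,\mathsf t_j(\dd)+\tfrac{j\epsilon}2+\tfrac2\epsilon\big(\|\zz_{j-1}-\dd\|^2-\|\zz_j-\dd\|^2-\|\zz_j-\zz_{j-1}\|^2\big).
\]
We add these inequalities over $j$. Since $2/(\epsilon c_N)\le\epsilon/4$, we get $E(\yy_N)\le c_N^{-1}\sum_jj\,\mathsf t_j(\dd)+3\epsilon/4$. A certificate is obtained by taking $\bar\dd=\yy_N$ and letting $\ell_i$ be the average of the tangents of $E_i$ at the points $\dd_j$, with weights $j/c_N$.

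In Steps 1--3, each exchange has $O(m(k+\log(mn)))$ bits.

\emph{Step 4: protocol (b).}
We test all $J+1$ radii in parallel, using the faster of Steps 2 and 3. If $r_k>0$, it succeeds, so $R\ge r_k/2$.

Suppose $R>0$. Both $|h_i(\xx)|$ and $\|\nabla h_i\|$ are $O(2^k)$. One exchange of $O(m(J+k+\log(mn)))$ bits thus gives $h(\xx)$ and $\nabla h$ to accuracy $R/8$. We project the approximate gradient onto $\BB$, which does not increase its error. The resulting affine function is within $R/4$ of $h$ on $\XX$. Lowering it by $R/4$ gives $\tilde h$.

\emph{Step 5: a line search in $O(nk)$ exchanges.}
Let $\dd\in\BB$ be common. For each $r\in\mathcal R$, agent $i$ rounds $F_i^r(\dd)\in[-1,1]$ down to a multiple of $\gamma/4$. Let $\tilde F^r(\dd)$ be the average of the rounded values. It is nondecreasing in $r$. Let $\rho(\dd)$ be the least $r\in\mathcal R$ with $\tilde F^r(\dd)>-\gamma/2$, or $2$ if there is none.

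Each agent lists $2^{-J}$ and the radii at which its own rounded value increases. A list has at most $8/\gamma+1$ entries, however large $J$ is. Unless $\rho(\dd)=2$, the radius $\rho(\dd)$ appears in some list. The agents take turns running a binary search on their own lists for the first entry with $\tilde F^r(\dd)>-\gamma/2$. The least entry found is $\rho(\dd)$. There are $O(nk)$ tests in all. Each test broadcasts a radius, which takes $\log J+O(1)$ bits, and adds the rounded values, which takes $O(k+\log n)$ bits.

\emph{Step 6: protocol (a).}
We run the centroid method of Step 2 with $\eta=\gamma/4$. This time, $\tilde\bg_j$ is a common $(\gamma/8)$-approximation of a subgradient $\bg_j$ of $F^{\rho(\dd_j)}$ at $\dd_j$. Let $\hat r=\frac12\max_j\rho(\dd_j)$ and $r'=\gamma\hat r/16$. We then test the radii in $\mathcal R\cap[r',\hat r]$, of which there are at most $k+5$, using Step 2. The communication is as claimed. It remains to show that $R\ge r_k/2$ when $r_k>0$.

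By concavity, $\delta(r_k)\ge r_k\sigma(r_k)\ge\gamma r_k$. So there is $\dd^\star\in\BB$ with $F^r(\dd^\star)\le-\gamma$ for all $r\le r_k$. If $\rho=\rho(\dd_j)\le r_k$, then
\[
\ip{\tilde\bg_j}{\dd^\star-\dd_j}\le F^\rho(\dd^\star)-F^\rho(\dd_j)+\gamma/4<-\gamma/4.
\]
By~\eqref{eq:cog}, this cannot hold for every $j$. Hence $\hat r\ge r_k$ and $\hat r\in\mathcal R$.

For the $j$ that defines $\hat r$, we have $\tilde F^{\hat r}(\dd_j)\le-\gamma/2$, so $\delta(\hat r)\ge\gamma\hat r/4$. Concavity and $\delta(r')\le r'$ now give
\[
\sigma(r')\ge\frac{\delta(\hat r)-\delta(r')}{\hat r-r'}\ge\frac{3\gamma}{16}\ge5\epsilon.
\]
Also $\sigma(r_k)\ge\gamma\ge5\epsilon$. Thus, the radius $\max\{r_k,r'\}\in\mathcal R\cap[r',\hat r]$ is tested and succeeds.\hfill\IEEEQED

\subsection{Proof of Lemma~\ref{lem:encode}}
Write $\mu=\mu_W$, $\uu=\uu_W$, and $p=p_l$. Let $\lambda=2^{l-1}R$, $\eta=1/(12m^2)$, and $M=4n/\eta$. Note that $h\le1$ on $\XX$, because $h(\xx^\star)\le0$. If $\lambda>1$, the protocol outputs zero. Assume from now on that $\lambda\le1$.

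\emph{Step 1: test points.}
Consider the sets $\mathcal S\setminus\Pi$, where $\mathcal S$ is an intersection of two halfspaces and $\Pi$ is an intersection of $2m$ halfspaces, each open or closed. This family has VC dimension $\poly(m)$~\cite{BEHW}. By the $\varepsilon$-net theorem~\cite{HW,BEHW}, there is a set $\mathcal N\subseteq\XX$ of size $\poly(m,1/p)$ that meets every member of $\mu$-mass at least $p/2$. Since $\mu$ is common, the agents agree on $\mathcal N$ without communication. With $\mathbf e_1,\dots,\mathbf e_m$ the standard basis, let
\[
\mathcal Q_0=\{\xx,\xx+\lambda\mathbf e_1,\dots,\xx+\lambda\mathbf e_m\},\qquad\mathcal Q=\mathcal N\cup\mathcal Q_0.
\]

\emph{Step 2: the protocol.}
For $\yy\in\mathcal Q$, let $z(\yy)=\sum_i\lfloor h_i(\yy)/(\eta\lambda)\rfloor$. Then
\[
|h(\yy)-\eta\lambda z(\yy)/n|\le\eta\lambda.
\]
Since $|h(\yy)|\le2$ and $\lambda\ge2^{-J-1}$, we have $|z(\yy)|\le2^{J+1}M$. If $|h(\yy)|\le3\lambda$, then $|z(\yy)|\le M$.

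Agent $1$ broadcasts a prime drawn uniformly from the first $\lceil|\mathcal Q|(2M+1)(J+2)/\varepsilon\rceil$ primes above $2M$. This prime has $O(\log(|\mathcal Q|MJ/\varepsilon))$ bits. A second exchange computes every $z(\yy)$ modulo the prime. If the residue has a representative $z'\in[-M,M]$, which is then unique, we say that $\yy$ is \emph{reported} with value $\eta\lambda z'/n$.

Let $\mathcal H$ be the set of $1$-Lipschitz affine functions that are within $\eta\lambda$ of the reported value at every reported point. The output is
\[
\varphi(\yy)=\omega\inf_{h'\in\mathcal H}\min\{\lambda,h'(\yy)^+\},
\]
or zero if $\mathcal H$ is empty. It is common and $\omega$-Lipschitz, and takes values in $[0,\omega\lambda]$.

\emph{Step 3: validity.}
A point with $|z(\yy)|\le M$ is always reported, with $z'=z(\yy)$. A point with $|z(\yy)|>M$ is reported only if the prime divides one of the $2M+1$ nonzero integers $z(\yy)-z'$. Each has magnitude at most $2^{J+2}M$, and so has at most $J+2$ prime factors above $2M$. With probability at least $1-\varepsilon$, no such false report occurs. Then $h\in\mathcal H$ and $\varphi(\xx^\star)=0$. Hence $\EE\,\varphi(\xx^\star)\le\varepsilon\omega\lambda\le\varepsilon2^lR$.

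\emph{Step 4: the index $l$.}
The slabs
\[
\mathcal S_l=\big\{\yy:\max\{2^{l-1}R,h(\xx)\}\le h(\yy)<2^lR\big\},\qquad l\ge1,
\]
partition the halfspace $\{h\ge h(\xx)\}$. Its mass is at least $1/(m+1)>\sum_lp_l$. Fix the first $l$ with $\mu(\mathcal S_l)\ge p_l$, and write $\mathcal S=\mathcal S_l$. Since $\mathcal S$ meets $\XX$, we have $\lambda\le1$, $l\le J+2$, and $0<h(\xx)<2\lambda$. All points of $\mathcal Q'=(\mathcal N\cap\mathcal S)\cup\mathcal Q_0$ have $|h|\le3\lambda$ and are therefore reported correctly. For the rest of the proof, assume that no false report occurs.

\emph{Step 5: a lower bound on the penalty.}
Among the vectors $\yy-\xx$ with $\yy\in\mathcal Q'$, choose a basis of $\RR^m$ with the largest absolute determinant. Let $\bb_1,\dots,\bb_m$ be its dual basis. By Cramer's rule,
\[
\mathcal Q'\subseteq\Pi:=\{\yy:|\ip{\bb_j}{\yy-\xx}|\le1\text{ for all }j\}.
\]
Since $\mathcal Q_0\subseteq\Pi$, we have $\|\bb_j\|\le\sqrt m/\lambda$. Since $\mathcal S\setminus\Pi$ misses $\mathcal N$, we have $\mu(\mathcal S\cap\Pi)\ge p/2$.

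Every $h'\in\mathcal H$ is within $2\eta\lambda$ of $h$ on $\mathcal Q'$. Expanding $\yy-\xx$ in the chosen basis gives, for all $\yy$,
\[
h'(\yy)\ge h(\yy)-2\eta\lambda-4\eta\lambda\sum_j|\ip{\bb_j}{\yy-\xx}|.
\]
Let $\vv_j=4m\eta\lambda\bb_j$, so that $\|\vv_j\|\le1/3$. For $\vv\in\{\pm\vv_1,\dots,\pm\vv_m\}$, let $h_\vv(\yy)=h(\yy)-2\eta\lambda+\ip{\vv}{\yy-\xx}$. Then $\varphi\ge\omega\min\{\lambda,\min_\vv h_\vv\}$, and consequently
\begin{equation}\label{eq:max}
(W+\varphi)^*\le\max\Big\{W^*-\omega\lambda,\ \max_\vv\,(W+\omega h_\vv)^*\Big\}.
\end{equation}

\emph{Step 6: the gain.}
Let $I_j=\{\bv\in\RR^m:|\ip{\bb_j}{\uu(\bv)-\xx}|\le1\}$. Call $\bv$ \emph{good} if
\[
\|\bv\|\le1-\omega,\qquad\uu(\bv)\in\mathcal S\cap\Pi,\qquad\bv\pm\omega\vv_j\in I_j\ \text{ for all }j\text{ and both signs}.
\]
For $\bv$ uniform on $\BB$, the first condition fails with probability at most $m\omega$. The second holds with probability at least $p/2$, and it implies $\bv\in I_j$ for all $j$.

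Any selection of maximizers satisfies $\ip{\uu(\bv)-\uu(\bv')}{\bv-\bv'}\ge0$. Hence $I_j$ meets each line parallel to $\bb_j$ in an interval. On such a line, the points of $I_j$ that leave $I_j$ under a shift by $\pm\omega\vv_j$ have total length at most $2\omega\|\vv_j\|\le\omega$. The $(m-1)$-volume of a central section of $\BB$ is at most $\frac m2\operatorname{vol}(\BB)$, because $\BB$ contains the double cone over that section. These points thus have probability at most $m\omega/2$ for each $j$. The good set therefore has probability at least
\[
\frac p2-m\omega-\frac{m^2\omega}2\ge\frac p4.
\]

Let $\bv$ be good and let $\bt=\bv+\omega\nabla h\in\BB$. The maximum in $(W+\omega h_\vv)^*(\bt)$ is attained at $\uu(\bv-\omega\vv)$. At that point, $h_\vv\ge h-2\eta\lambda-4m\eta\lambda\ge h-\lambda/2$. Using~\eqref{eq:shift} and $h(\uu(\bv))\ge\lambda$, we obtain
\[
(W+\omega h_\vv)^*(\bt)\le(W+\omega h)^*(\bt)+\frac{\omega\lambda}2\le W^*(\bt)-\frac{\omega\lambda}2.
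\]
By~\eqref{eq:max}, the conjugate drops by at least $\omega\lambda/2$ on a translate of the good set that lies in $\BB$. It increases nowhere, since $\varphi\ge0$. Thus, $G_W(\varphi)\ge p\omega\lambda/8$ whenever no false report occurs. This has probability at least $1/2$, and the gain is nonnegative otherwise. Hence $\EE\,G_W(\varphi)\ge p\omega2^lR/32$.\hfill\IEEEQED

\subsection{Proof of Lemma~\ref{lem:helly}}
The sets $\{\xx\in\XX:h(\xx)\le2G_W(h^+)\}$ are compact and convex. By Helly's theorem, they have a common point if every $m+1$ of them do. Fix affine functions $h_0,\dots,h_m$ with gradients of norm at most $\omega_0$.

Let $\zeta=\sqrt{2\ln(6m+6)/m}$, so that $\omega_0\zeta=1/(8m)$. For $\bt$ uniform on $\BB$, let $\mathcal E$ be the event that
\[
\|\bt\|^2\le1-\tfrac1{2m}\qquad\text{and}\qquad\ip{\nabla h_j}{\bt}\le\omega_0\zeta\ \text{ for all }j.
\]
The first condition has probability $(1-\frac1{2m})^{m/2}\ge2^{-1/2}>2/3$. A cap of $\BB$ at height $\zeta$ is empty or lies in a ball of radius $\sqrt{1-\zeta^2}$. Each of the other $m+1$ conditions thus fails with probability at most $e^{-m\zeta^2/2}=1/(6m+6)$. Hence $\Pr(\mathcal E)\ge1/2$. On $\mathcal E$,
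\[
\|\bt+\nabla h_j\|^2\le1-\tfrac1{2m}+\tfrac1{4m}+\omega_0^2\le1.
\]
By~\eqref{eq:shift}, together with $h_j^+\ge h_j$ and $h_j^+\ge0$,
\[
W^*(\bt+\nabla h_j)-(W+h_j^+)^*(\bt+\nabla h_j)\ge h_j(\uu_W(\bt))^+.
\]
We integrate over $\mathcal E$ and use that the conjugate increases nowhere. With $\xx=\EE[\uu_W(\bt)\mid\mathcal E]\in\XX$, Jensen's inequality gives $G_W(h_j^+)\ge\Pr(\mathcal E)\,h_j(\xx)^+\ge h_j(\xx)/2$ for every $j$.\hfill\IEEEQED

\subsection{Proof of Lemma~\ref{lem:account}}
For the analysis, we continue the updates after round $T$ until the jobs for all windows that meet $\{1,\dots,T\}$ are complete. We set $\xx_t^\star=\xx_T^\star$ for $t>T$, and a job with $s>T$ outputs zero. Let $\overline W$ be the final work function, and let $\Gamma=\EE[\Psi(\overline W)-\Psi(W_1)]$. This is finite because the penalties and their number are bounded.

Every $W_t$ is $1$-Lipschitz and $\varphi_t\ge0$, so $W_{t+1}\ge W_t$. For $\|\bt\|\le1$ and $\vv\in\XX$, we have $\max_{\uu\in\XX}\{\ip{\bt}{\uu}-\|\uu-\vv\|\}=\ip{\bt}{\vv}$. Hence $\Psi(W_{t+1})=\Psi(W_t+\varphi_t)$.

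Consider a job of lane $q$ that samples round $s$ and delivers $\varphi$ in round $t$. Since $\Psi$ is monotone and $\varphi$ is $\omega_q$-Lipschitz,
\[
G_{W_s}(\varphi)\le\Psi(W_{t+1})-\Psi(W_s),\qquad
\varphi(\xx_t^\star)\le\varphi(\xx_s^\star)+\omega_q\sum_{t'=s}^{t-1}\|\xx_{t'+1}^\star-\xx_{t'}^\star\|.
\]
Within one lane, each round belongs to at most two of the intervals $[s,t]$. The gains of a lane therefore sum to at most $2(\Psi(\overline W)-\Psi(W_1))$.

The update also gives $W_{t+1}(\xx_{t+1}^\star)\le W_t(\xx_t^\star)+\varphi_t(\xx_t^\star)+\|\xx_{t+1}^\star-\xx_t^\star\|$. Summing over $t$ and using $\sum_q\omega_q\le1$, we obtain
\[
\overline W(\xx_T^\star)\le3V_T+\sum_{\text{jobs}}\varphi(\xx_s^\star).
\]
Because $\EE\bt=\mathbf 0$, we have $\Psi(\overline W)\le\overline W(\xx_T^\star)$. Because $\XX\subseteq\BB$, we have $\Psi(W_1)\ge-1$.

Finally, condition on the history up to the end of a window of lane $q$. This fixes $W_s$, $(f_{i,s})_i$, and $\xx_s^\star$ for all $s$ in the window. The sampled round is uniform, and the job's coins are fresh. So the expected sum of $G_{W_s}(\varphi)$ over the lane's jobs equals $\tau_q^{-1}\sum_{s\le T}\EE\,G_{W_s}(\varphi_{s,q})$, and the same identity holds for $\varphi(\xx_s^\star)$. This proves~\eqref{eq:gain} and~\eqref{eq:budget}.\hfill\IEEEQED

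\begin{thebibliography}{99}
\bibitem{LC} A.~Lesage-Landry and D.~S. Callaway, ``Dynamic and distributed online convex optimization for demand response of commercial buildings,'' arXiv:2002.00099, 2020.
\bibitem{SJ} S.~Shahrampour and A.~Jadbabaie, ``Distributed online optimization in dynamic environments using mirror descent,'' \emph{IEEE Trans. Autom. Control}, vol.~63, no.~3, 2018.
\bibitem{Mokhtari} A.~Mokhtari, S.~Shahrampour, A.~Jadbabaie, and A.~Ribeiro, ``Online optimization in dynamic environments: Improved regret rates for strongly convex problems,'' in \emph{Proc. IEEE CDC}, 2016.
\bibitem{ZRTZ} Y.~Zhang, R.~J. Ravier, V.~Tarokh, and M.~M. Zavlanos, ``Distributed online convex optimization with improved dynamic regret,'' arXiv:1911.05127, 2019.
\bibitem{EL} N.~Eshraghi and B.~Liang, ``Improving dynamic regret in distributed online mirror descent using primal and dual information,'' arXiv:2112.03504, 2021.
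\bibitem{ZhangQ} W.~Zhang, Y.~Shi, B.~Zhang, K.~Lu, and D.~Yuan, ``Quantized distributed online projection-free convex optimization,'' arXiv:2302.13559, 2023.
\bibitem{Rate} ``Online distributed optimization with limited communication data rate,'' Parts I and II, arXiv:2612.40233 and arXiv:2612.40260.
\bibitem{YangC} S.~Yang, W.~Yang, W.~Jiang, Y.~Wan, and L.~Zhang, ``Optimal regret for communication-efficient decentralized online learning,'' arXiv:2610.38334, 2026.
\bibitem{Yang16} T.~Yang, L.~Zhang, R.~Jin, and J.~Yi, ``Tracking slowly moving clairvoyant: Optimal dynamic regret of online learning with true and noisy gradient,'' in \emph{Proc. ICML}, 2016.
\bibitem{PL} R.~Paes Leme, B.~Sivan, Y.~Teng, and P.~Worah, ``Learning to price against a moving target,'' arXiv:2106.04689, 2021.
\bibitem{Gupta} A.~Gupta, G.~Guruganesh, H.~Lin, V.~Mirrokni, R.~Paes Leme, and D.~P. Woodruff, ``Optimal and efficient online inverse optimization,'' arXiv:2610.08735, 2026.
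\bibitem{Sakaue} S.~Sakaue, ``Tight regret bound for online inverse linear optimization via multiscale matrix weights,'' arXiv:2609.26978, 2026.
\bibitem{Sellke} M.~Sellke, ``Chasing convex bodies optimally,'' in \emph{Proc. SODA}, 2020.
\bibitem{AGGT} C.~J. Argue, A.~Gupta, G.~Guruganesh, and Z.~Tang, ``Chasing convex bodies with linear competitive ratio,'' in \emph{Proc. SODA}, 2020.
\bibitem{Christianson} N.~Christianson, ``A linear lower bound for convex body chasing in every norm,'' arXiv:2610.32670, 2026.
\bibitem{TL} J.~N. Tsitsiklis and Z.-Q. Luo, ``Communication complexity of convex optimization,'' \emph{J. Complexity}, vol.~3, 1987.
\bibitem{VWW} S.~S. Vempala, R.~Wang, and D.~P. Woodruff, ``The communication complexity of optimization,'' in \emph{Proc. SODA}, 2020.
\bibitem{NOR} A.~Nemirovski, S.~Onn, and U.~G. Rothblum, ``Accuracy certificates for computational problems with convex structure,'' \emph{Math. Oper. Res.}, vol.~35, 2010.
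\bibitem{Nesterov} Y.~Nesterov, ``Smooth minimization of non-smooth functions,'' \emph{Math. Program.}, vol.~103, 2005.
\bibitem{AT} A.~Auslender and M.~Teboulle, ``Interior gradient and proximal methods for convex and conic optimization,'' \emph{SIAM J. Optim.}, vol.~16, 2006.
\bibitem{AS} Y.~Arjevani and O.~Shamir, ``Communication complexity of distributed convex learning and optimization,'' arXiv:1506.01900, 2015.
\bibitem{KR} R.~M. Karp and M.~O. Rabin, ``Efficient randomized pattern-matching algorithms,'' \emph{IBM J. Res. Dev.}, vol.~31, 1987.
\bibitem{Meiser} S.~Meiser, ``Point location in arrangements of hyperplanes,'' \emph{Inf. Comput.}, vol.~106, 1993.
\bibitem{AK} B.~Awerbuch and R.~Kleinberg, ``Online linear optimization and adaptive routing,'' \emph{J. Comput. Syst. Sci.}, vol.~74, 2008.
\bibitem{Rado} R.~Rado, ``A theorem on general measure,'' \emph{J. London Math. Soc.}, vol.~21, 1946.
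\bibitem{FL} J.~Friedman and N.~Linial, ``On convex body chasing,'' \emph{Discrete Comput. Geom.}, vol.~9, 1993.
\bibitem{Grunbaum} B.~Gr\"unbaum, ``Partitions of mass-distributions and of convex bodies by hyperplanes,'' \emph{Pacific J. Math.}, vol.~10, 1960.
\bibitem{BEHW} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth, ``Learnability and the Vapnik--Chervonenkis dimension,'' \emph{J. ACM}, vol.~36, 1989.
\bibitem{HW} D.~Haussler and E.~Welzl, ``$\varepsilon$-nets and simplex range queries,'' \emph{Discrete Comput. Geom.}, vol.~2, 1987.
\end{thebibliography}

\end{document}
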